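# On the cost of process structure in recurrent neural network models and its effect on generalization error

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially-connected recurrent neural networks (RNNs) encode a flowsheet by deleting the connections from inputs that cannot influence an output. This is expected to improve generalization. However, the deletion can force the remaining weights to grow, and norm-based generalization bounds grow with them. We characterize the flowsheets for which this growth stays bounded as the number $n$ of process variables increases. The models are sums of tanh RNN or long short-term memory (LSTM) modules. The inputs are independent, bounded and held over a sampling period, and we fix the number of recurrent steps and bounds on the recurrent and input weights.

At relative accuracy $\varepsilon$, the growth factor is polylogarithmic in $1/\varepsilon$ for units in series and for flowsheets of bounded tree-width. It is polynomial in $1/\varepsilon$ for planar flowsheets, and whenever a fixed graph minor is excluded. Neither bound involves $n$. For families closed under deleting and redirecting streams, excluding a minor is also necessary: otherwise the worst factor is of order $\sqrt n$. In the favorable cases, for modules of bounded width and at fixed norm and accuracy, the dependence of the sample size on $n$ reduces, up to logarithms, to the size of the largest upstream or downstream set.

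We also construct flowsheets on which correct structural knowledge is harmful. From noisy step tests, a fully-connected least-squares model reaches a prescribed accuracy $n^{-o(1)}$ with $n^{1+o(1)}$ repetitions. The partially-connected one needs $n^{2-o(1)}$, whatever its norm budget.

**Keywords:** Generalization error; Partially-connected RNN; Long short-term memory; Graph minors; Model predictive control

## 1. Introduction

Recurrent networks are widely used as prediction models in model predictive control (MPC). In a process network, a unit responds only to the units upstream of it, and the partially-connected RNNs of Wu et al. (2020) impose this by removing connections. The same device appears in machine learning as weight masking (Germain et al., 2015; Chen et al., 2023).

Wu et al. (2021) bounded the generalization error of an RNN in terms of the product of the Frobenius norms of its input and output weights. Alhajeri et al. (2023) asked how the structure of the network affects this error. They argued that partial connection lowers the bound, supposing that the retained weights stay close to those of the fully-connected model. But a partially-connected network is a special fully-connected one, so the smallest norm needed to fit a plant can only increase. One dense neuron may serve many outputs, and it must be replaced by several when those outputs have different upstream sets. Whether structure helps therefore depends on the size of this increase.

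The closest earlier results concern exact representation by linear maps. There the increase is, by duality, a distance constant from operator theory. It equals one for triangular patterns (Arveson, 1975; Power, 1983) and is unbounded in general (Davidson and Power, 1985; see also Davidson and Levene, 2006). For nonlinear networks, one can evaluate a separate input-masked copy for every output (Wehenkel and Louppe, 2021), which may multiply the norm by $\sqrt n$. Chen et al. (2023) select masks by counting connections, as a proxy for approximation error. We know of no earlier characterization of the dependency graphs that nonlinear networks can obey at bounded cost.

In this work we give one. Let $\kappa(P,\varepsilon)$ be the factor by which the norm must grow when the dependency pattern $P$ is imposed to relative accuracy $\varepsilon$. Under Assumptions 1 and 2 below, and with constants that depend on the horizon and the weight bounds, we prove the following.

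- If reachability is decided by $d$ comparisons of labels, then $\kappa=O_d(\log^{5d/2}(1/\varepsilon))$ (Theorem 1). This covers units in series and all flowsheets of bounded tree-width.
- If the flowsheet has no $K_h$ minor, then $\kappa\le(Ch/\varepsilon)^{3h}$ (Theorem 2).
- For any family of patterns, $\kappa$ is bounded at every accuracy exactly when dense parts of a pattern contain large rectangles. For families closed under deleting and redirecting streams, this means excluding a minor (Theorem 3).

Corollary 1 turns the first two results into a sample size guarantee for modules of bounded width. Theorem 4 shows that, for step-test data on suitably constructed flowsheets, the expected ordering of trained models is reversed by a factor $n^{1-o(1)}$.

Section 2 describes the systems and Section 3 the models. Section 4 contains the main results. Section 5 connects them to Lyapunov-based MPC, and Section 6 applies them to reactor networks.

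## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius and trace norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. For a function of the random input $x$, $\|F\|_{L^2}^2=\mathbb E\|F(x)\|^2$. The entrywise product is $\odot$, and $1_S$ is the indicator of $S$. Constants $C$ and $C_d$ may change from line to line, and $C_d$ depends only on $d$.

### 2.2. Class of systems

A *flowsheet* is a directed graph $G$ whose vertices are units and whose edges are streams. The dynamics of each unit depend on its own state and manipulated inputs and on the states of the units that feed it. Let $x\in\mathbb R^n$ collect the sampled states and the manipulated inputs, which are held over one sampling period. Let $f(x)\in\mathbb R^n$ collect the outputs at the end of the period, padded with zeros if necessary.

Every input and output is attached to a unit. A unit may carry any number of them, including none. The *pattern* of the flowsheet is

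$$P=\{(i,j):\text{ the unit of input } j \text{ reaches the unit of output } i\},$$

where paths of length zero are allowed. Put $N(i)=\{j:(i,j)\in P\}$. The map $f$ *obeys* $P$, meaning that $f_i$ depends only on $x_{N(i)}$. Let $\Delta\ge1$ bound the number of elements in each row and column of $P$. A *rectangle* of $P$ is a product set $O\times I\subseteq P$.

**Assumption 1.** The coordinates of $x$ are independent, have mean zero and lie in $[-1,1]$.

This describes designed open-loop experiments. Outputs are taken to be centered.

### 2.3. Classes of flowsheets

**Definition 1.** A pattern has *comparison dimension* at most $d$ if there are real labels $s_l(j),s'_l(i)$, $l\in[d]$, and a Boolean function $\Psi$ such that

$$(i,j)\in P\iff\Psi\big(1[s_1(j)\le s'_1(i)],\dots,1[s_d(j)\le s'_d(i)]\big)=1 .$$

This is a two-sided form of the Boolean dimension of Nešetřil and Pudlák (1989). Units in series, with arbitrary recycles and bypasses, have $d=1$.

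Felsner et al. (2020) proved that posets whose cover graphs have bounded tree-width have bounded Boolean dimension. Contracting the strongly connected components of $G$ gives a poset whose cover graph is a minor of $G$. Hence flowsheets of bounded tree-width have bounded comparison dimension.

Minors and tree-width always refer to the underlying undirected graph. Planar graphs have no $K_5$ minor. A graph with no $K_h$ minor has at most $c_h$ edges per vertex, where $1\le c_h=O(h\sqrt{\log h})$ (Kostochka, 1984; Thomason, 1984).

## 3. Recurrent neural networks

### 3.1. RNN and LSTM cores

Since the input is held, a recurrent layer receives a constant drive $a=Wx+b$ for $T$ steps, starting from the zero state. We call the map $\varphi(a)=\mathbf h_T$ its *core*. For an RNN,

$$\mathbf h_t=\tanh(U\mathbf h_{t-1}+a).$$

For an LSTM, $U\mathbf h_{t-1}+a=(p^f,p^r,p^o,p^c)$ and

$$\mathbf c_t=\operatorname{sig}(p^f)\odot\mathbf c_{t-1}+\operatorname{sig}(p^r)\odot\tanh p^c,\qquad \mathbf h_t=\operatorname{sig}(p^o)\odot\tanh\mathbf c_t .$$

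**Assumption 2.** The cell type, $T$, $B_U$ and $B_W\ge1$ are fixed. The available cores are all those with $\|U\|\le B_U$, of any width. The fully-connected models to be converted have $\|W\|_F\le B_W$ in each module.

**Lemma 1.** There is $\Lambda=\Lambda(T,B_U)\ge1$, independent of the width, such that every core extends holomorphically to the tube $\|\operatorname{Im}a\|<1/\Lambda$ and is $\Lambda$-Lipschitz there.

*Proof.* Given the pre-activations, one step acts cell by cell. On real trajectories, $|\mathbf c_t|\le T$ in each coordinate. There are $\eta,K>0$, depending only on $T$, such that the cell map is holomorphic with derivative at most $K$ within distance $\eta$ of such real arguments.

Compare the trajectories driven by $a$ and by $\operatorname{Re}a$. As long as the arguments of every cell stay within $\eta$ of each other, the Euclidean distance $e_t$ between the states satisfies

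$$e_t\le K\big((B_U+1)e_{t-1}+\|\operatorname{Im}a\|\big).$$

By induction, they do stay within $\eta$ if $\|\operatorname{Im}a\|<1/\Lambda$ and $\Lambda$ is large. The same recursion bounds the derivative, and the tube is convex. □

### 3.2. Fully- and partially-connected models

A *module* is a map $g(x)=V\varphi(Wx+b)-c$, where the offset $c$ makes its mean zero. A *model* $F$ is a finite sum of modules, that is, a network with block-diagonal recurrence. Its *cost* is

$$M(F)=\sum_{\text{modules}}\|V\|_F\|W\|_F .$$

For one module, this is the weight product in the bound of Wu et al. (2021), without the factor that depends on $U$ and $T$. The models of cost at most $M$ form the convex hull of the modules of cost at most $M$. Allowing sums therefore does not increase the Rademacher complexity of linear functionals of the output.

**Definition 2.** A module is *$P$-connected* if $(i,j)\in P$ whenever some hidden neuron depends on $x_j$ and is read by output $i$. A model is $P$-connected if all its modules are. A *fully-connected* model has no such restriction.

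This allows every weight mask that respects the flowsheet, including the block structures of Wu et al. (2020). In particular, a module is $P$-connected if the nonzero rows of $V$ and the nonzero columns of $W$ form a rectangle of $P$.

## 4. Generalization error

### 4.1. General considerations

Define $(\Pi F)_i=\mathbb E[F_i\mid x_{N(i)}]$. This is the orthogonal projection onto the functions that obey $P$. For any such function $f$,

$$\|\Pi F-f\|_{L^2}^2=\|F-f\|_{L^2}^2-\|F-\Pi F\|_{L^2}^2. \tag{1}$$

Removing the spurious dependencies therefore never increases the error. The question is what it costs to represent the result.

**Definition 3.** For $0<\varepsilon\le1/2$, the *price* $\kappa(P,\varepsilon)$ is the infimum of the numbers $\kappa$ with the following property. For every input distribution and fully-connected model $F$ satisfying Assumptions 1 and 2, there is a $P$-connected model $\hat F$ with

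$$\|\hat F-\Pi F\|_{L^2}\le\varepsilon M(F),\qquad M(\hat F)\le\kappa M(F). \tag{2}$$

By the triangle inequality, it suffices to establish Eq. (2) for a single module.

The first lemma, a standard covering argument, shows how cost enters generalization. Let $\mathcal H_P(M)$ consist of the $P$-connected models of cost at most $M$ whose modules have at most $q$ cells and satisfy $\|W\|_F,\|b\|\le B$, where $B\ge1$. The number of modules is unrestricted.

Take $m$ independent samples $y_s=f(x_s)+\sigma\xi_s$, with standard Gaussian noise $\xi_s$ and $\mathbb E\exp(\|f(x)\|^2/B_f^2)\le2$. Put

$$\mathcal E_m(F)=\frac1m\sum_s\big(\|F(x_s)-y_s\|^2-\|y_s\|^2\big),\qquad \mathcal E(F)=\|F-f\|_{L^2}^2-\|f\|_{L^2}^2 .$$

**Lemma 2.** Let $\omega=\Delta\log(2nmB/\delta)/m\le1$. With probability at least $1-\delta$, for all $M$ and all $F\in\mathcal H_P(M)$,

$$|\mathcal E_m(F)-\mathcal E(F)|\le C(q,T,B_U)\,M(M+B_f+\sigma)\sqrt\omega .$$

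*Proof.* A nonconstant neuron that is read depends on at most $\Delta$ inputs and feeds at most $\Delta$ outputs. After zeroing redundant weights, we may assume that each module uses at most $q\Delta$ inputs and $q\Delta$ outputs.

Write $F=\sum_ac_ag_a$ with modules $g_a$ of unit cost and $\sum_a|c_a|\le M$. Expanding the square reduces the claim to uniform deviation bounds for $\langle g,g'\rangle$ and $\langle g,y\rangle$ over such modules.

Before centering, and up to a constant, a module of unit cost has the form

$$\bar V\int_0^1D\varphi(b+ts\bar Wx)\,\bar Wx\,dt,\qquad\|\bar V\|_F=\|\bar W\|_F=1,\quad0<s\le B.$$

For fixed supports it has $O(q^2\Delta)$ parameters. The second derivatives of the core in $(a,U)$ are bounded in terms of $q,T,B_U$. The module is thus Lipschitz in its parameters, uniformly on the cube, with a constant polynomial in $nB$. There are at most $(n+1)^{2q\Delta}$ choices of supports. Hence there is a uniform net of resolution $\delta/(4nm)$ whose size has logarithm at most $Cm\omega$.

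We have $\|g(x)\|\le\Lambda(\|\bar Wx\|+1)$. By Hoeffding's inequality in each coordinate and Jensen's inequality across coordinates, $\|\bar Wx\|$ is sub-Gaussian with an absolute constant. So $\langle g,g'\rangle$ and $\langle g,y\rangle$ are sub-exponential with norms at most $C\Lambda^2$ and $C\Lambda(B_f+\sigma)$. Bernstein's inequality and a union bound give the claim on the net.

Finally, $\|g(x)\|\le2\Lambda\sqrt n$, and $m^{-1}\sum_s\|y_s\|\le2(B_f+\sigma\sqrt n)/\delta$ with probability at least $1-\delta/2$. Passing from the net to all modules therefore changes the two deviations by at most $C/m$ and $C(B_f+\sigma)/m$. □

For the constructions, fix a module $F$ of cost $M>0$, and let $v_i^{\mathsf T}$ be the rows of $V$. Define probability measures on the inputs and outputs by

$$\mu_j=\|We_j\|^2/\|W\|_F^2,\qquad\nu_i=\|v_i\|^2/\|V\|_F^2 .$$

Let $z$ be an independent copy of $x$, and put

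$$u=x-z,\qquad a_0=Wz+b,\qquad H(\chi)=\varphi\big(a_0+W(\chi\odot u)\big)\quad(\chi\in\mathbb R^n).$$

For fixed $z$, $H(\chi)$ is a copy of the core with input matrix $W\operatorname{diag}\chi$. In particular, $H(1_S)$ sees the inputs in $S$ and has the others frozen at $z$. If $S(i)\subseteq N(i)$, the Lipschitz bound and independence give

$$\mathbb E\sum_i\big(v_i^{\mathsf T}[H(1_{N(i)})-H(1_{S(i)})]\big)^2\le2\Lambda^2M^2\sum_i\nu_i\,\mu\big(N(i)\setminus S(i)\big). \tag{3}$$

**Lemma 3.**

(a) Let $F^z$ be uniformly bounded, uncentered, $P$-connected models of cost at most $M'$. Suppose that

$$\mathbb E_{x,z}\sum_i\big(F^z_i-v_i^{\mathsf T}H(1_{N(i)})\big)^2<e^2.$$

Then some $P$-connected model of cost at most $M'$ is within $e$ of $\Pi F$ in $L^2$.

(b) Suppose that sets $S(i)\subseteq N(i)$ take at most $K$ distinct values and satisfy $\sum_i\nu_i\,\mu(N(i)\setminus S(i))\le\varepsilon^2/(4\Lambda^2)$. Then Eq. (2) holds with $\kappa=\sqrt K$.

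(c) For every pattern, $\kappa(P,\varepsilon)\le\sqrt\Delta$.

*Proof.* Up to a constant, $(\Pi F)_i=\mathbb E_zv_i^{\mathsf T}H(1_{N(i)})$. Jensen's inequality bounds the distance of $\mathbb E_zF^z$ from this function. Averages of $F^z$ over independent draws of $z$ converge to $\mathbb E_zF^z$ in mean square and have cost at most $M'$. Centering is an orthogonal projection, so it cannot increase the error. This proves (a).

For (b), use one module for each group $O$ of outputs that share the same $S(i)$. The cost is at most $M\sum_O\sqrt{\nu(O)}\le M\sqrt K$. Now apply Eq. (3) and (a).

For (c), use one module per output, with $S(i)=N(i)$. The cost is $M\sum_i\sqrt{\nu_i\,\mu(N(i))}\le M\sqrt\Delta$. □

The lower bounds rest on the next lemma. For a matrix $A$, let $\|A\|_P$ be the largest operator norm of its restriction to a rectangle of $P$. The *step response* $R(F)$ is the matrix with columns $F(e_j)-F(0)$.

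**Lemma 4.**

(a) The map $x\mapsto vw^{\mathsf T}x$ is a uniform limit on the cube of one-cell modules of cost at most $4\|v\|\|w\|$, with $\|W\|_F\to0$ and with the supports of $v$ and $w$.

(b) If $F$ is $P$-connected and $x$ is uniform on $\{\pm1\}^n$, then

$$|\mathbb E\langle F(x),Ax\rangle|\le\Lambda M(F)\|A\|_P,\qquad|\langle R(F),A\rangle|\le\Lambda M(F)\|A\|_P .$$

(c) Every model satisfies $\|R(F)\|_*\le\Lambda M(F)$.

*Proof.* For (a), take $U=0$ and $b=0$, and drive the RNN neuron, or the LSTM candidate $p^c$, by $sw^{\mathsf T}x$. The core has slope $1$, or $(1-2^{-T})/2\ge1/4$, at zero. Scale $V$ accordingly and let $s\to0$.

For (b), consider one module. Let $\Theta$ have rows $\theta_k^{\mathsf T}=\mathbb E[\varphi_k(Wx+b)x^{\mathsf T}]$. Bessel's inequality gives

$$\|\Theta\|_F^2\le\mathbb E\|\varphi(Wx+b)-\varphi(b)\|^2\le\Lambda^2\|W\|_F^2.$$

The supports of $Ve_k$ and $\theta_k$ form a rectangle of $P$. Hence

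$$|\mathbb E\langle F(x),Ax\rangle|=\Big|\sum_k(Ve_k)^{\mathsf T}A\theta_k\Big|\le\|A\|_P\|V\|_F\|\Theta\|_F .$$

For step responses, let $\Theta$ instead have columns $\varphi(We_j+b)-\varphi(b)$. Again $\|\Theta\|_F\le\Lambda\|W\|_F$, and the same support property holds. Since $R(F)=V\Theta$, this proves the second inequality and (c). □

### 4.2. Flowsheets of bounded comparison dimension

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $P$ have comparison dimension at most $d$. Put $\Gamma=\Lambda(1+B_W)$. Then

$$\kappa(P,\varepsilon)\le C_d\,\Gamma^d\log^{5d/2}(\Gamma/\varepsilon).$$

The model $\hat F$ uses only copies of the cores of $F$. Its input matrices have Frobenius norm at most $C_dB_W$, and its biases differ from those of $F$ by at most $C_dB_W\sqrt n$.

The proof expands the network into mixed differences, as in sparse-grid methods (Smolyak, 1963). Each difference is small, but computing it by subtracting copies of the network would be expensive. We instead recover it from copies in which the relevant inputs are *amplified*, and these copies need only small output weights.

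*Proof.* Consider one module and discard the inputs with $\mu_j=0$. Put $\ell=\log(\Gamma/\varepsilon)$. Choose an integer $L\le C_d\ell$ such that $2\Lambda^2d\,2^{-L}\le\varepsilon^2/16$.

*Step 1: a hierarchy of input sets.* For each $l$, the sets $I_l(i)=\{j:s_l(j)\le s'_l(i)\}$ are nested as $i$ varies. Give output $i$ the position

$$\big(\mu(I_1(i)),\dots,\mu(I_d(i))\big)\in[0,1]^d.$$

At level $k$, partition $[0,1]$ into dyadic intervals of length $2^{-k}$. Suppose that an interval $J$ contains the $l$th coordinate of at least one output. Let $Z_l(J)$ be the union of the sets $I_l(i)$ of these outputs, minus their intersection. Nestedness gives three properties:

- $\mu(Z_l(J))\le|J|$;
- the sets $Z_l(J)$ of one level are disjoint;
- $Z_l(J)$ shrinks when $J$ is replaced by a subinterval.

For $j\notin Z_l(J)$, the $l$th comparison has the same outcome for all these outputs. We call this comparison *determined*.

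Consider a box $Q=J_1\times\dots\times J_d$ of level $(k_1,\dots,k_d)\in\{0,\dots,L\}^d$ whose set $O_Q$ of outputs is nonempty. Let $S_Q$ consist of the inputs for which $\Psi=1$ under every completion of the determined comparisons. For $i\in O_Q$,

$$S_Q\subseteq N(i),\qquad N(i)\setminus S_Q\subseteq\bigcup_lZ_l(J_l).$$

Let $S(i)=S_Q$ for the box $Q$ of level $(L,\dots,L)$ that contains $i$. By Eq. (3), replacing $N(i)$ by $S(i)$ causes an $L^2$ error of at most $\varepsilon M/4$.

*Step 2: mixed differences.* For a box $Q$, let $\mathcal A=\{l:k_l>0\}$. For $\alpha\in\{0,1\}^{\mathcal A}$, let $Q^\alpha$ be obtained by replacing $J_l$ by its parent whenever $\alpha_l=1$. Telescoping in each coordinate gives

$$H(1_{S(i)})=\sum_{Q:\,i\in O_Q}H_Q,\qquad H_Q=\sum_\alpha(-1)^{|\alpha|}H(1_{S_{Q^\alpha}}). \tag{4}$$

The first sum has $(L+1)^d$ terms.

Let $\chi(t)$, $t\in\mathbb C^{\mathcal A}$, be the multilinear interpolant of the values $\chi(\alpha)=1_{S_{Q^\alpha}}$. For every $t$, it is supported in $\bigcap_{i\in O_Q}N(i)$. Write $Z_l$ for the set $Z_l(\cdot)$ of the parent of $J_l$. The coordinate $\chi_j$ depends on $t_l$ only if $j\in Z_l$.

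For $\mathcal B\subseteq\mathcal A$, put $Z_{\mathcal B}=\bigcap_{l\in\mathcal B}Z_l$, with $Z_\emptyset$ the set of all inputs. For $l\in\mathcal A$, define

$$\rho_l=\max_{\mathcal B\subseteq\mathcal A\cap[l-1]}\frac{\mu(Z_{\mathcal B}\cap Z_l)}{\mu(Z_{\mathcal B})}\in[0,1],$$

with $0/0=0$. Multiplying successive ratios gives $\mu(Z_{\mathcal B})\le\prod_{l\in\mathcal B}\rho_l$.

The number $\rho_l$ depends only on $J_1,\dots,J_l$. Each parent has two children, and the sets of different parents are disjoint. So, with the level and $J_1,\dots,J_{l-1}$ fixed, $\sum_{J_l}\rho_l\le2^l$. Summing successively over $J_d,\dots,J_1$ yields

$$\sum_{Q\text{ of one level}}\ \prod_{l\in\mathcal A}\rho_l\le2^{d^2}. \tag{5}$$

If some $\rho_l=0$, then $Z_l$ is empty and $H_Q=0$, and we discard the box. Otherwise set

$$\tilde\chi(\tau)=\chi\big((\tau_l/\sqrt{\rho_l})_{l\in\mathcal A}\big),\qquad\psi(\tau)=H(\tilde\chi(\tau)).$$

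For $\tau\in[-1,1]^{\mathcal A}$ and $t_l=\tau_l/\sqrt{\rho_l}$, we have $|t_l|+|1-t_l|\le3/\sqrt{\rho_l}$. Thus $|\tilde\chi_j(\tau)|\le\prod_{l:\,j\in Z_l}3/\sqrt{\rho_l}$, and

$$\frac{\|W\operatorname{diag}\tilde\chi(\tau)\|_F^2}{\|W\|_F^2}\le\sum_{\mathcal B\subseteq\mathcal A}\mu(Z_{\mathcal B})\prod_{l\in\mathcal B}\frac9{\rho_l}\le10^d. \tag{6}$$

Moreover, $H_Q$ is obtained from $\psi$ by taking, in each coordinate $l$, the value at $0$ minus the value at $\sqrt{\rho_l}$.

*Step 3: the model and its cost.* Let $D\ge1$ be an integer. For a real polynomial $p$ of degree at most $D$ and $0<s\le1$, Bernstein's derivative inequality gives

$$|p(0)-p(s)|\le D\arcsin(s)\max_{[-1,1]}|p|\le2Ds\max_{[-1,1]}|p|.$$

By duality and Carathéodory's theorem, a finitely supported signed measure on $[-1,1]$, of total variation at most $2Ds$, represents $p\mapsto p(0)-p(s)$ on these polynomials. Let $\lambda_Q$ be the product of these measures for $s=\sqrt{\rho_l}$, $l\in\mathcal A$. Define

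$$\tilde H_Q=\int\psi\,d\lambda_Q,\qquad F_i^z=\sum_{Q:\,i\in O_Q}v_i^{\mathsf T}\tilde H_Q .$$

Each atom $\tau$ of $\lambda_Q$ contributes one module. It has output rows $\lambda_Q(\{\tau\})v_i^{\mathsf T}$ for $i\in O_Q$, input matrix $W\operatorname{diag}\tilde\chi(\tau)$, and bias $a_0-W(\tilde\chi(\tau)\odot z)$. It is $P$-connected, and Eq. (6) gives the stated bounds on its weights.

The sets $O_Q$ of one level are disjoint. By Eqs. (5) and (6) and the Cauchy–Schwarz inequality,

$$M(F^z)\le10^{d/2}(2D)^dM\sum_Q\sqrt{\nu(O_Q)\prod_l\rho_l}\le C_d(L+1)^dD^dM. \tag{7}$$

*Step 4: the interpolation error.* The vector $w(\tau)=W(\tilde\chi(\tau)\odot u)$ is multilinear in $\tau$. Let $K$ be its largest norm at a vertex of $[-1,1]^{\mathcal A}$, and put $\eta=1/(2d(1+\Lambda K))$.

Suppose that each complex $\tau_l$ is within $\eta$ of some $\tau'_l\in[-1,1]$. Multilinear interpolation from the vertices gives

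$$\|w(\tau)-w(\tau')\|\le K\big((1+\eta)^d-1\big)\le\frac K{1+\Lambda K}<\frac1\Lambda .$$

By Lemma 1, $\psi-\varphi(a_0)$ is holomorphic at these points and has norm at most $2\Lambda K$. The points include the product of the closed Bernstein ellipses with parameter $1+\eta$. The Chebyshev coefficient of $\psi-\varphi(a_0)$ with multi-index $\beta$ therefore has norm at most $2^{d+1}\Lambda K(1+\eta)^{-|\beta|}$.

Truncate the Chebyshev series at degree $D$ in each variable. The functionals defining $H_Q$ and $\tilde H_Q$ agree on the truncation, and each has total variation at most $(2D)^d$. Summing the geometric tail gives

$$\|\tilde H_Q-H_Q\|\le C_dD^d\,\Lambda K(1+\Lambda K)^d\exp\Big(-\frac D{4d(1+\Lambda K)}\Big). \tag{8}$$

Write $K=\|W\|_F\,\zeta$. By Eq. (6) and the sub-Gaussian estimate used in Lemma 2,

$$\mathbb P(\zeta>y)\le C_de^{-y^2/C_d}.$$

Also $1+\Lambda K\le\Gamma(1+\zeta)$. Take $D=\lceil a^3\Gamma\ell^{3/2}\rceil$ with a large constant $a$, and split according to whether $1+\zeta\le a\sqrt\ell$. Eq. (8) yields

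$$\|\tilde H_Q-H_Q\|_{L^2(x,z)}\le C_d\|W\|_F\,(a^3\ell^{3/2})^d\,\Gamma^{2d+1}e^{-a^2\ell/C_d}.$$

We have $\Gamma\le e^\ell$, $1/\varepsilon\le e^\ell$ and $\ell\ge\log2$. A sufficiently large $a$, depending only on $d$, therefore makes the right side at most $\varepsilon\|W\|_F/(4(L+1)^d)$.

By Eq. (4), the total interpolation error is at most $\varepsilon M/4$. Together with Step 1, Lemma 3(a) and Eq. (7), this proves the theorem. □

**Remark 1.** The theorem controls the cost, which governs Lemma 2, and not the number of neurons. The proof uses only the conclusion of Lemma 1, so it applies to any core with that property, of any depth.

### 4.3. Flowsheets with an excluded minor

**Theorem 2.** Let Assumptions 1 and 2 hold, and let the flowsheet have no $K_h$ minor, where $h\ge3$. Then, for an absolute constant $C$,

$$\kappa(P,\varepsilon)\le(Ch\Lambda/\varepsilon)^{3(h-1)} .$$

The model $\hat F$ uses copies of the cores of $F$ with some inputs frozen. Only the Lipschitz property of the cores is needed.

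We show that a bounded number of units account for almost all of the reachability. The sampling argument adapts the crossing lemma for flows of Biswal et al. (2010). Describing reachability through a directed path by its last useful vertex follows Thorup (2004).

For each vertex of $G$, fix a directed out-tree spanning the vertices that it reaches. Paths from that vertex will always be taken in this tree.

**Lemma 5.** Let $\mathcal K$ be a bipartite graph of minimum degree at least two. Assign a vertex of $G$ to each of its vertices. Suppose that for each edge $ab$, with $a$ on the left, there is a tree path $\gamma_{ab}$ from the image of $a$ to the image of $b$. If edges without a common end have vertex-disjoint paths, then $\mathcal K$ is a minor of $G$.

*Proof.* The edges whose paths contain a given vertex of $G$ pairwise share an end, so they form a star.

For a left vertex $a$, let $X_a$ be the set of vertices that lie on at least two paths from $a$. This is a subtree containing the image of $a$, and it meets each $\gamma_{ab}$ in an initial segment. By the star property, it meets no path from another left vertex. In particular, it does not contain the image of any right vertex.

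For a right vertex $b$, let $X_b=\bigcup_a(\gamma_{ab}\setminus X_a)$. This set is connected, contains the image of $b$, and avoids every $X_a$. A vertex in $X_b\cap X_{b'}$ with $b\ne b'$ would lie on two paths with the same left end $a$. It would then belong to $X_a$, which is impossible.

The sets are thus disjoint, and each $\gamma_{ab}$ contains an edge from $X_a$ to $X_b$. □

For a vertex $v$ of $G$, let $\operatorname{Up}(v)$ be the set of inputs that reach it.

**Lemma 6.** Let $G$ have no $K_h$ minor, let $\mu,\nu$ be probability measures on the inputs and outputs, and let $0<\delta<1$. There is a set $\mathcal Z$ of at most $Cc_h^4/\delta^3$ vertices such that the sets

$$S(i)=\bigcup\{\operatorname{Up}(v):v\in\mathcal Z,\ v\text{ reaches output }i\}$$

satisfy $\sum_i\nu_i\,\mu(N(i)\setminus S(i))\le\delta$.

*Proof.* Each pair in $P$ has a tree path. Let $E\subseteq P$ have $(\nu\times\mu)$-measure $\alpha>0$. Let $\beta$ be the probability that two independent pairs both lie in $E$ and have intersecting paths.

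Draw $s=\lceil4c_h/\alpha\rceil$ inputs from $\mu$ and $s$ outputs from $\nu$, independently. Join two draws when their pair lies in $E$. This bipartite graph has $\alpha s^2$ edges in expectation. The expected number of pairs of edges with no common end but with intersecting paths is at most $\beta s^4/2$.

Delete one edge from each such pair, and then repeatedly delete vertices of degree at most one. By Lemma 5, what remains has no $K_h$ minor. Since each deleted vertex removes at most one edge,

$$\alpha s^2-\beta s^4/2\le2c_hs\le\alpha s^2/2 .$$

Thus $\beta/\alpha\ge s^{-2}\ge\alpha^2/(25c_h^2)$. So one directed path meets the paths of a subset of $E$ of measure at least $\alpha^2/(25c_h^2)$.

Start with $E=P$, remove this subset, and repeat. Each round increases $1/\alpha$ by at least $1/(25c_h^2)$. After at most $k=\lceil50c_h^2/\delta\rceil$ paths have been selected, the remaining pairs have measure at most $\delta/2$.

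Along a selected path, the sets $\operatorname{Up}(v)$ increase. For each value taken by $\lfloor2k\,\mu(\operatorname{Up}(v))/\delta\rfloor$, put the first vertex that takes this value into $\mathcal Z$. Then $|\mathcal Z|\le k(2k/\delta+1)$.

Fix an output $i$ and a selected path, and let $v$ be the last vertex of the path that reaches $i$, if there is one. Every input whose path to $i$ meets the selected path belongs to $\operatorname{Up}(v)$. Some $v'\in\mathcal Z$, at or before $v$ on the path, satisfies $\mu(\operatorname{Up}(v)\setminus\operatorname{Up}(v'))\le\delta/(2k)$, and $v'$ also reaches $i$. The total additional loss is at most $\delta/2$. □

*Proof of Theorem 2.* Apply Lemma 6 with $\delta=\varepsilon^2/(4\Lambda^2)$. Since $c_h^4=O(h^6)$, we have $|\mathcal Z|+1\le(Ch\Lambda/\varepsilon)^6$.

The set $S(i)$ is determined by the subset of $\mathcal Z$ that reaches output $i$. These subsets have VC dimension at most $h-1$. This is a case of a theorem of Le and Wulff-Nilsen (2024), and it also follows from Lemma 5, as follows.

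Suppose that $h$ vertices were shattered. For each two of them, choose an output reached by exactly those two among the $h$. Take the tree paths to these outputs, which are indexed by the edges of the subdivided $K_h$. If the paths of two edges without a common end intersected, each source would reach the other's output. The two outputs would then belong to the same pair, a contradiction. Lemma 5 would thus give a $K_h$ minor.

By the Sauer–Shelah lemma, there are at most $(|\mathcal Z|+1)^{h-1}$ distinct sets $S(i)$. Lemma 3(b) completes the proof. □

### 4.4. Characterization of bounded price

Given a family $\mathcal G$ of undirected graphs, a flowsheet is *laid out in* $\mathcal G$ if its underlying graph is a subgraph of a member. The directions of the streams and the placement of the inputs and outputs are arbitrary.

**Theorem 3.** Under Assumptions 1 and 2, the following are equivalent for any family $\mathcal P$ of patterns.

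(a) $\sup_{P\in\mathcal P}\kappa(P,\varepsilon)<\infty$ for every $\varepsilon$.

(b) For every $\alpha>0$ there is $\delta>0$ with the following property. Whenever $P\in\mathcal P$ and probability measures $\mu,\nu$ satisfy $(\nu\times\mu)(P)\ge\alpha$, some rectangle of $P$ has measure at least $\delta$.

If $\mathcal P$ consists of the patterns of all flowsheets laid out in $\mathcal G$, these are also equivalent to:

(c) Some $K_h$ is a minor of no member of $\mathcal G$.

When (c) fails, the largest price among these patterns with $n$ inputs and $n$ outputs satisfies, for all large $n$,

$$\frac{\sqrt n}{56\Lambda}\le\max_P\kappa(P,1/32)\le\sqrt n . \tag{9}$$

*Proof.* To prove that (b) implies (a), we iterate the extraction of rectangles, as is familiar from regularity lemmas (e.g., Chernikov and Starchenko, 2018). Fix the measures $\mu,\nu$ of a module and put $\alpha=\varepsilon^2/(8\Lambda^2)$. Start with $[n]\times[n]$ as the only active cell.

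In each round, discard the active cells that have measure zero or in which $P$ has relative measure below $\alpha$. In every other active cell, apply (b) to the conditional measures. Record a rectangle of relative measure at least $\delta$, and split the rest of the cell into two product sets, which become active.

After $t=\lceil\delta^{-1}\log(1/\alpha)\rceil$ rounds, the active cells have total measure at most $\alpha$. The discarded cells contain at most $\alpha$ of the measure of $P$. So fewer than $2^t$ rectangles cover all but $2\alpha$ of $P$. Let $S(i)$ be the union of the input sets of the recorded rectangles that contain row $i$. There are at most $2^{2^t}$ such sets, and Lemma 3(b) applies.

For the converse, suppose that $(\nu\times\mu)(P)\ge\alpha$, and let $\delta$ be the largest measure of a rectangle of $P$. Let $A_{ij}=\sqrt{\nu_i\mu_j}$ on $P$ and $A_{ij}=0$ elsewhere. Then $\|A\|_F^2\ge\alpha$ and $\|A\|_P=\sqrt\delta$. Take $x$ uniform on $\{\pm1\}^n$.

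By Lemma 4(a), there is a module $F$ of cost at most $4$ within $\sqrt\alpha/4$ of the map $x\mapsto\sqrt\nu\,\sqrt\mu^{\mathsf T}x$. The projection of this map under $\Pi$ is $Ax$. If Eq. (2) holds with $\varepsilon=\sqrt\alpha/16$, then $\|\hat F-Ax\|_{L^2}\le\sqrt\alpha/2$. It follows that $\mathbb E\langle\hat F,Ax\rangle\ge\alpha/2$, and Lemma 4(b) gives

$$\kappa(P,\sqrt\alpha/16)\ge\frac\alpha{8\Lambda\sqrt\delta}. \tag{10}$$

Thus (a) implies (b).

Theorem 2 shows that (c) implies (a). If (c) fails, every pattern occurs. Indeed, take $2n$ branch sets of a $K_{2n}$ minor. Orient spanning trees of $n$ of them away from roots that carry the inputs. Orient spanning trees of the other $n$ towards roots that carry the outputs. Keep an edge from the $j$th input tree to the $i$th output tree exactly when $(i,j)\in P$, and delete all other edges.

Now include each pair in $P$ independently with probability $1/2$. A rectangle with at least $3n$ entries occurs with probability at most $4^n2^{-3n}$, and $|P|\ge n^2/4$ with probability tending to one. Use uniform measures in Eq. (10), with $\alpha=1/4$ and $\delta\le3/n$. This gives the lower bound in Eq. (9), so (a) fails. The upper bound is Lemma 3(c). □

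### 4.5. Comparison of trained models

**Corollary 1.** Let $f$ obey a pattern covered by Theorem 1 or Theorem 2, and let $\kappa$ be the bound given there. Let $F$ be a fully-connected model of cost at most $M$, whose modules have at most $q$ cells and satisfy $\|W\|_F,\|b\|\le B_W$. Take $B=C_dB_W\sqrt n$ in the first case and $B=2B_W\sqrt n$ in the second.

In the setting of Lemma 2, with probability at least $1-\delta$, every $\tilde F\in\mathcal H_P(\kappa M)$ whose training error is within $\eta$ of the infimum satisfies

$$\|\tilde F-f\|_{L^2}^2\le\big(\|F-f\|_{L^2}+\varepsilon M\big)^2+\eta+C\kappa M(\kappa M+B_f+\sigma)\sqrt{\frac{\Delta\log(2nmB/\delta)}m},$$

where $C=C(q,T,B_U)$.

*Proof.* The model $\hat F$ of the relevant theorem belongs to $\mathcal H_P(\kappa M)$. By Eq. (1), $\|\hat F-f\|_{L^2}\le\|F-f\|_{L^2}+\varepsilon M$. Apply Lemma 2 to $\hat F$ and $\tilde F$. □

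**Remark 2.** With the other parameters fixed, $O(\Delta\log n)$ samples therefore suffice. Fully-connected training needs order $n$ samples, by a symmetry argument in the style of Ng (2004).

To see this, note that the fully-connected class, its cost and the squared loss are invariant under orthogonal changes of the output coordinates. With symmetric tie-breaking, the expected error on $f(x)=x_1v$, where $x_1=\pm1$, is the same for every unit vector $v$. For uniformly random $v\in\{\pm n^{-1/2}\}^n$ and $m\le\sigma^2n$, any estimator gets each sign wrong with probability above $0.15$. The expected squared error thus exceeds $0.15$ even for $f(x)=x_1e_1$, which obeys every pattern containing $(1,1)$.

We now show that a large price can be paid in actual prediction error. Consider a linear plant $f(x)=Ax$ identified by step tests, which replace Assumption 1 in this result. Each input is stepped $r$ times, and all outputs are measured with independent standard Gaussian noise. The averaged data are

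$$Y=A+r^{-1/2}\Xi,$$

where $\Xi$ is a standard Gaussian matrix.

A *trained response* with budget $M$ minimizes $\|Y-R\|_F$ over the closure of the step responses of the models of cost at most $M$. The models are either all fully-connected or all $P$-connected. A minimizer of the squared error plus a penalty on the cost is of this form, with its own cost as budget. The error of $R$ is $\|R-A\|_F$.

We use the following case of the bipartite version, due to Balla (2024), of a construction of Alon and Szegedy (1999). There is $c>0$ such that, for all large $k$, there are $n\ge k^{c\log k/\log\log k}$ unit vectors in $\mathbb R^k$ with this property: any two disjoint sets of $k$ of them contain an orthogonal pair, one vector from each set. In particular, $k=n^{o(1)}$.

**Theorem 4.** Fix the RNN or LSTM cores of Assumption 2. For these $n$ and $k$, there are a flowsheet with pattern $P$ and a matrix $A$ supported on $P$, with $\|A\|_F=1$, such that the following hold with probability tending to one. Put $\theta=1/(12\Lambda k)$.

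(a) Every fully-connected trained response with budget $4\sqrt k$ has squared error at most $30\Lambda\sqrt{kn/r}$.

(b) If $r<\theta^2n^2/(64k)$, then every $P$-connected trained response, for every budget, has error greater than $\theta/4$.

Thus, for the accuracy $\theta/4=n^{-o(1)}$, the fully-connected model needs at most $n^{1+o(1)}$ repetitions, while the correctly structured model needs at least $n^{2-o(1)}$.

*Proof.* Let $A$ be the Gram matrix of the vectors divided by its Frobenius norm, and let $P$ be its support. The flowsheet has $n$ feed units and $n$ product units, with a stream for each element of $P$.

The Gram matrix has trace $n$ and rank at most $k$, so its Frobenius norm is at least $n/\sqrt k$. Hence

$$\|A\|_*\le\sqrt k,\qquad|A_{ij}|\le\sqrt k/n,\qquad|P|\ge n^2/k .$$

Every rectangle of $P$ has a side shorter than $2k$, and so has at most $2kn$ entries. Thus $\|A\|_P\le k\sqrt{2/n}$.

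Let $\Xi_P=\Xi\odot1_P$. With probability tending to one,

$$\|\Xi\|\le3\sqrt n,\qquad\|\Xi_P\|_F\ge\frac n{2\sqrt k},\qquad|\langle\Xi,A\rangle|\le\sqrt n\le\frac\theta4\|\Xi_P\|_F .$$

We work on this event.

For (a), the singular value decomposition and Lemma 4(a) show that $A$ is feasible. Optimality and Lemma 4(c) give

$$\|R-A\|_F^2\le2r^{-1/2}\langle\Xi,R-A\rangle\le6\sqrt{n/r}\,(4\Lambda+1)\sqrt k .$$

For (b), suppose that a trained response with budget $M$ has $\|R-A\|_F\le\theta/4$. Then $\langle R,A\rangle\ge1/2$, and Lemma 4(b) gives

$$M\ge\frac{\sqrt n}{3\Lambda k}=4\theta\sqrt n.$$

This budget is large enough to fit the noise. Indeed, $X=\theta\,\Xi_P/\|\Xi_P\|_F$ can be approximated row by row at cost at most $4\sqrt n\,\|X\|_F\le M$, so it is feasible. Optimality of $R$ yields

$$2r^{-1/2}\langle\Xi,X-R\rangle\le\|X-A\|_F^2\le4 .$$

Since $R-A$ is supported on $P$,

$$\langle\Xi,X-R\rangle\ge\theta\|\Xi_P\|_F-|\langle\Xi,A\rangle|-\frac\theta4\|\Xi_P\|_F\ge\frac{\theta n}{4\sqrt k}.$$

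Together these force $r\ge\theta^2n^2/(64k)$. □

**Remark 3.** In Theorem 4 the structural knowledge is exact, and both model classes can represent the plant to any accuracy. The loss arises because the norm needed to represent the plant with the permitted connections is also enough to overfit. The theorem concerns least squares with this cost, and not every algorithm that uses the flowsheet.

## 5. RNN/LSTM based model predictive control

Lyapunov-based MPC requires a modeling error that is small relative to the distance from the steady state (Wu et al., 2019). The construction of Theorem 1 preserves such a bound. In this section, offsets are chosen so that models vanish at the steady state $x=0$.

**Proposition 1.** Let $P$ have comparison dimension at most $d$, let $f$ obey $P$, and let $F$ satisfy Assumption 2. Suppose that $|F_i(x)-f_i(x)|\le\gamma_i\|x\|$ for all $i$ and all $\|x\|\le1$. Then there is a $P$-connected model $\hat F$, with the cost bound of Theorem 1, such that

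$$\|\hat F(x)-f(x)\|\le\big(\|\gamma\|+\varepsilon M(F)\big)\|x\|\qquad(\|x\|\le1).$$

*Proof.* Use the construction of Theorem 1 with $z=0$. In Step 1, use the bound $\|W(1_S\odot x)\|\le\|W\|_F\sqrt{\mu(S)}\,\|x\|$. In Step 4, Eq. (6) gives $K\le10^{d/2}\|W\|_F\|x\|$, and the bound in Eq. (8) carries a factor $K$.

Hence $\hat F(x)$ is within $\varepsilon M(F)\|x\|$ of the vector with entries $F_i(1_{N(i)}\odot x)$. Since $f_i(x)=f_i(1_{N(i)}\odot x)$, this vector is within $\|\gamma\|\|x\|$ of $f(x)$. □

The usual stability argument now applies. Write $x=(s,v)$ for the state and the manipulated input, so that $s^+=f(s,v)$. Let $\mathcal V$ be $L_V$-Lipschitz, with $\mathcal V(0)=0$ and $\mathcal V(s)\ge\|s\|$. On $\Omega=\{\mathcal V\le1/(1+L_\Phi)\}$, suppose that an admissible controller $\Phi$ satisfies

$$\|\Phi(s)\|\le L_\Phi\|s\|,\qquad\mathcal V(f(s,\Phi(s)))\le\lambda\mathcal V(s).$$

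Put $e=L_V(1+L_\Phi)(\|\gamma\|+\varepsilon M(F))$, and constrain the first move of the MPC by

$$\|v\|\le L_\Phi\|s\|,\qquad\mathcal V(\hat F(s,v))\le(\lambda+e)\mathcal V(s).$$

By Proposition 1, $v=\Phi(s)$ satisfies these constraints, and every move that satisfies them gives $\mathcal V(s^+)\le(\lambda+2e)\mathcal V(s)$. If $\lambda+2e<1$, then $\Omega$ is invariant and the origin is exponentially stable. The uniform bound on $F$ is a hypothesis here; it does not follow from the mean-square bounds of Section 4.

## 6. Application

For the two reactors in series studied by Alhajeri et al. (2023), the price is at most a small constant by Lemma 3(c). The results above describe what happens as such a plant grows.

A longer train, with any recycles and bypasses, has $d=1$. Its price is $O(\log^{5/2}(1/\varepsilon))$, regardless of its length. Since $\Delta$ is comparable to $n$, Corollary 1 shows that imposing the structure loses little, but it gives no gain in the order of the sample size.

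Next consider $p$ parallel trains of bounded length. Order the units first by train and then by recycle block, once with the trains in increasing order and once in decreasing order. One unit reaches another exactly when it does not come later in either order, so $d\le2$. Here $\Delta$ is bounded. At fixed total cost, noise level and accuracy, the partially-connected model needs $O(\log p)$ samples. By Remark 2, fully-connected training can need order $p$.

Planar flowsheets are covered by Theorem 2, and those with a bounded number of crossing streams also exclude a fixed minor. The flowsheets of Theorem 4 are densely cross-connected. They were constructed for the purpose and are not claimed to be typical of industrial plants.

## 7. Conclusion

For RNN and LSTM models with held, independent inputs and fixed weight bounds, we characterized the families of flowsheets whose structure can be imposed at a cost independent of plant size. Among families closed under deleting and redirecting streams, they are exactly those that exclude a minor. For these families and modules of bounded width, partial connection replaces the number of process variables in the sample size by the size of the largest upstream or downstream set, up to logarithms and the price factor. On other flowsheets, it can increase the data needed by least-squares identification almost in proportion to the number of variables.

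The constants may grow exponentially with the number of recurrent steps, and the exponents in Theorems 1 and 2 are not claimed to be optimal. Correlated closed-loop data are not covered.
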